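\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tran}[1]{\stackrel{#1}{\hookrightarrow}}
\newcommand{\xo}{S^{\mathit{op}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\ns}[1]{\boldsymbol{\nu}^{(#1)}}

\title{Short proofs of the space bounds for \\ stochastically generated tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

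\begin{document}
\maketitle

\begin{abstract}
A processor works through a pool of tasks, each of which randomly spawns at
most two new ones, and the pool empties with probability one. Br\'azdil,
Esparza, Kiefer and Luttenberger bounded from above and below, uniformly over
all online schedulers, the probability that the pool ever holds $k$ tasks. We
give a short, self-contained proof of their theorem under its original
assumptions (finite expected running time, and every task type can lead to a
fork), and improve the exponent in the lower bound from $k+2$ to~$k$. One
identity gives both bounds, and one linear system gives both of the vectors
that appear in them. We also give short proofs of their results that Newton's
method computes the distribution of the optimal offline space, and that online
schedulers need infinite expected space if the expected running time is
infinite.
\end{abstract}

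\section{Introduction}

We consider a single processor and a pool of tasks of finitely many types. In
each step a \emph{scheduler} takes one task from the pool, and the task is
replaced by at most two subtasks, drawn from a distribution that depends on its
type. For example, under the rules
\[
 X \tran{1/4} \langle X,Y\rangle \qquad X \tran{3/4} \emptyset \qquad
 Y \tran{1/2} \langle X,X\rangle \qquad Y \tran{1/2} \emptyset
\]
every task either forks or disappears. The rules are encoded by the
probability generating function~$\vf$, here
$\vf_X(x,y)=\frac14xy+\frac34$ and $\vf_Y(x,y)=\frac12x^2+\frac12$. The
computation starts from one task of type~$X_0$, and we assume throughout that
every task is completed with probability one. We are interested in the largest
size $S^\sigma$ that the pool attains under the scheduler~$\sigma$.

This model is due to Br\'azdil, Esparza, Kiefer and Luttenberger~\cite{BEKL}.
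Their main theorem \cite[Theorem~4.1]{BEKL} concerns \emph{online} schedulers,
which cannot see the future. It applies to systems that are
\emph{subcritical} (the expected number of steps is finite) and \emph{compact}
(every type can lead to a fork). It states that vectors $\vv,\vw$ with all
components greater than~$1$, $\vf(\vv)\le\vv$ and $\vf(\vw)\ge\vw$ can be found
in polynomial time, and that all such vectors satisfy
\[
 \frac{\vw_{X_0}-1}{\vw_{\max}^{k+2}-1} \;\le\; \pr{S^\sigma\ge k} \;\le\;
 \frac{\vv_{X_0}-1}{\vv_{\min}^{k}-1}
\]
for every online scheduler~$\sigma$ and every $k\ge1$.

Our main purpose is a simpler proof of this theorem
(Section~\ref{sec:online}). The original proof first reduces a scheduler to a
function on sequences of multisets. It then gives each type a logarithmic
weight, stops when the total weight crosses a threshold, bounds the overshoot,
applies the Optional Stopping Theorem, and converts weights back into numbers
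of tasks. The vectors $\vv$ and $\vw$ come from two separate constructions. Two
observations let us dispense with these steps.
\begin{itemize}
\item The number of tasks grows by at most one per step. If we stop on this
 number, the final pool holds exactly $0$ or exactly $k$ tasks. Both bounds can
 then be read off from one expectation, and the lower bound holds with $k$ in
 place of $k+2$.
\item Let $\vx_X$ be the expected number of forks in the execution of a task of
 type~$X$. Then $\vv=\vone+\vx/\vx_{\max}^2$ and $\vw=\vone+\vx/\vx_{\min}^2$
 satisfy the two required inequalities.
\end{itemize}

We also reprove two other central results of~\cite{BEKL}, neither of which
needs compactness. The first says that the distribution function of the optimal
offline space is the sequence of Newton approximants for $\vf(\vx)=\vx$
\cite[Theorem~3.2]{BEKL}. We derive the Newton equation by looking only at the
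root of the execution tree, and show by counting that it has a unique solution
(Section~\ref{sec:optimal}). The second says that an online scheduler has
finite expected space exactly in subcritical systems \cite[Theorem~5.2]{BEKL}.
Its harder half becomes a limiting case of our lower bound, so it needs neither
a second martingale nor a reduction to strongly connected systems
(Section~\ref{sec:expectations}). We do not revisit the results of~\cite{BEKL}
on light-first and depth-first schedulers.

\emph{Related work.}
The closest work is~\cite{BEKL}. It also has a journal version~\cite{BEKL12};
our theorem numbers and comparisons refer to the full version on arXiv. We keep
two of its ideas. One is the multiplicative potential of a pool, a multitype
form of de Moivre's classical treatment of the gambler's ruin (for that problem
see \cite[Chapter~XIV]{Feller}). The other is to look for $\vv$ and $\vw$ by
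expanding $\vf$ along rays from~$\vone$. For the system with one type that forks
or disappears, the exponent $k$ was already noted in
\cite[Example~4.2]{BEKL}.

The optimal offline space of a tree is its Strahler number, or register
number~\cite{Ershov}; see~\cite{ELS} for a survey. Its link to Newton's method
goes back to Esparza, Kiefer and Luttenberger~\cite{EKL07}. The decomposition at
the root used in Section~\ref{sec:optimal} is not ours: it appears for
combinatorial species in Pivoteau, Salvy and Soria \cite[Section~6.4]{PSS}, and
for grammars in Luttenberger and Schlund~\cite{LS}. That the Newton iteration
is well defined was proved analytically, for more general polynomial systems,
in \cite[Theorem~4.1]{EKL10}, extending~\cite{EY}. Our contribution in that
section is the direct counting proof of this fact for task systems.

\emph{Structure of the paper.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:optimal} treats
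offline schedulers. Section~\ref{sec:online} proves the main theorem and can be
read directly after Section~\ref{sec:prelim}. Section~\ref{sec:expectations}
deals with expected space, and Section~\ref{sec:conclusions} concludes. No
result of~\cite{BEKL} is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

Vectors are indexed by a finite set~$\Gamma$ and compared componentwise. The
least and greatest components of~$\vz$ are $\vz_{\min}$ and $\vz_{\max}$. For a
multiset $\alpha$ over~$\Gamma$ we write $|\alpha|$ for its size and
$\vz^\alpha$ for the product of the $\vz_X$ over its elements~$X$, counted with
multiplicity. In particular $\vz^\emptyset=1$.

\begin{definition}
A \emph{task system} $\Delta$ consists of a finite set $\Gamma$ of
\emph{types}, an initial type $X_0$, and \emph{rules} $X\tran{p}\alpha$, where
$X\in\Gamma$, $p>0$, and $\alpha$ is a multiset over $\Gamma$ with
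$|\alpha|\le2$. There is at most one rule for each pair $(X,\alpha)$, and the
probabilities of the rules for each $X$ sum to~$1$. The \emph{probability
generating function} $\vf$ of $\Delta$ is given by
$\vf_X(\vz)=\sum_{X\tran{p}\alpha}p\,\vz^\alpha$.
\end{definition}

An \emph{$X$-tree} is a finite tree labelled by types, with root label~$X$, in
which the label of each node and the labels of its children form a rule.
Siblings are listed according to a fixed order on~$\Gamma$. A \emph{fork} is a
node with two children. The probability $\pr{t}$ of a tree~$t$ is the product of
the probabilities of the rules at its nodes. A type is \emph{reachable}
from~$X$ if it occurs in some $X$-tree. The system is \emph{compact} if for
every~$X$ some $X$-tree contains a fork.

\emph{Assumptions.}
As in~\cite{BEKL}, all task systems are assumed to satisfy two conditions:
every type is reachable from~$X_0$, and for every~$X$ the probabilities of the
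$X$-trees sum to~$1$. The product formula for $\pr{t}$ then gives the
\emph{branching property}. Condition on a top part of a random tree, that is,
on the rules applied at an ancestor-closed set of nodes. Then the subtrees at
the nodes created but not yet expanded are independent, and the subtree at such
a node with label~$Y$ is a random $Y$-tree.

\emph{Derivations and schedulers.}
A \emph{derivation} of a tree is a sequence of sets of nodes, called
\emph{pools}, whose elements are \emph{tasks}. The first pool contains just the
root, each step replaces one task by its children, and the last pool is empty.
A \emph{scheduler} $\sigma$ chooses a derivation for each tree. The
\emph{history} of a derivation at a given moment consists of its pools so far,
together with the labels of their tasks. A scheduler is \emph{online} if the
task it executes next is always determined by the history.

\emph{Time and space.}
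Let $T_X$ be the number of nodes of a random $X$-tree. The system is
\emph{subcritical} if $\Ex{T_X}<\infty$ for all~$X$, and \emph{critical}
otherwise. The \emph{completion space} $S^\sigma$ is the size of the largest
pool in the derivation that $\sigma$ chooses for a random $X_0$-tree.

Let $A:=\vf'(\vone)$ be the Jacobian of $\vf$ at~$\vone$. The entry $A_{XY}$ is
the expected number of $Y$-children of an $X$-node, so $(A^n)_{XY}$ is the
expected number of $Y$-nodes at depth~$n$ of an $X$-tree, and
$\Ex{T_X}=\sum_{n\ge0}(A^n\vone)_X$. Hence $\Delta$ is subcritical iff
$\sum_n A^n$ converges, that is, iff $A$ has spectral radius less than~$1$. In
that case the sum equals $(I-A)^{-1}$. Finally, since $\vf$ has degree at most
two and $\vf(\vone)=\vone$,
\begin{equation}\label{eq:taylor}
 \vf(\vone+\vy)=\vone+A\vy+Q(\vy),\qquad\text{where}\quad
 Q(\vy)_X:=\sum_{X\tran{p}\langle Y,Z\rangle}p\,\vy_Y\vy_Z\,.
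\end{equation}

\section{Optimal (Offline) Schedulers}\label{sec:optimal}

Let $\xo(t)$ be the minimum, over all derivations of~$t$, of the size of the
largest pool, and let $\xo_X$ be its value on a random $X$-tree. We start with
the classical recursion for this quantity.

\begin{proposition}\label{prop:recursion}
If the root of $t$ is a leaf, then $\xo(t)=1$. If it has one subtree~$t_0$,
then $\xo(t)=\xo(t_0)$. If it has two subtrees, with values $m\le m'$ of~$\xo$,
then $\xo(t)=\max\{m+1,m'\}$.
\end{proposition}
\begin{proof}
The first two cases are immediate. In the third, completing the cheaper subtree
before starting the other takes space $\max\{m+1,m'\}$. Conversely, every
derivation of~$t$ induces derivations of both subtrees, so it needs space at
least~$m'$. The subtree that is completed first shares the pool throughout with
a task of the other, so the derivation also needs space at least $m+1$.
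\qed
\end{proof}

The \emph{Newton approximants} for the equation $\vf(\vx)=\vx$ are
\[
 \ns{0}=\vzero,\qquad
 \ns{k+1}=\ns{k}+\bigl(I-\vf'(\ns{k})\bigr)^{-1}\bigl(\vf(\ns{k})-\ns{k}\bigr).
\]

\begin{theorem}\label{thm:newton}
For every task system the Newton approximants are well defined, and
$\pr{\xo_X\le k}=\ns{k}_X$ for all types $X$ and all $k\ge0$.
\end{theorem}
\begin{proof}
Fix $k$, and put $\va_X:=\pr{\xo_X\le k}$ and $\vd_X:=\pr{\xo_X=k+1}$. By
Proposition~\ref{prop:recursion}, a tree has value at most $k+1$ iff either all
subtrees of its root have value at most~$k$, or exactly one has value $k+1$ and
the other, if present, has value at most~$k$. For a random $X$-tree the first
event has probability $\vf_X(\va)$. The second has probability
\[
 \sum_{X\tran{p}\langle Y\rangle}p\,\vd_Y+
 \sum_{X\tran{p}\langle Y,Z\rangle}p\,(\vd_Y\va_Z+\va_Y\vd_Z)
 =\bigl(\vf'(\va)\,\vd\bigr)_X\,.
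\]
Thus $\va+\vd=\vf(\va)+\vf'(\va)\vd$, that is,
$(I-\vf'(\va))\,\vd=\vf(\va)-\va$. The matrix $I-\vf'(\va)$ is invertible by
Lemma~\ref{lem:invertible} below, so $\va+\vd$ is the result of one Newton step
from~$\va$. As $\va=\vzero$ for $k=0$, the theorem follows by induction.
\qed
\end{proof}

\begin{lemma}\label{lem:invertible}
Let $k\ge0$ and $\va_X=\pr{\xo_X\le k}$ for all $X$. Then $J:=\vf'(\va)$ has
spectral radius less than~$1$.
\end{lemma}
\begin{proof}
Call a node \emph{accessible} if every subtree hanging off the path from the
root to that node has value at most~$k$. Then $J_{XY}$ is the expected number of
accessible $Y$-nodes at depth~$1$ of an $X$-tree. Whether a node is accessible
does not depend on its own subtree. So, by the branching property and induction
on~$n$, the expected number of accessible $Y$-nodes at depth~$n$ is
$(J^n)_{XY}$, and the subtree at such a node is a random $Y$-tree.

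Fix $X$, and choose an $X$-tree $t^*$ that maximizes $\min\{\xo(t^*),k+1\}$.
We claim that in any $X$-tree~$t$ at most one accessible node has
subtree~$t^*$. Suppose there are two. Their subtrees have the same size, so
neither node is an ancestor of the other, and the paths to them separate at a
fork. Both subtrees of this fork contain a copy of~$t^*$, so
$\xo(t)>\xo(t^*)$ by Proposition~\ref{prop:recursion}. Each of the two subtrees
hangs off the path to an accessible node, so $\xo(t^*)\le k$. These two
inequalities contradict the choice of~$t^*$.

Taking expectations in the claim gives
\[
 \pr{t^*}\cdot\sum_{n\ge0}(J^n)_{XX}\le1\,.
\]
Since $X$ was arbitrary, $\tr(J^n)\to0$. Now let $\lambda$ be an eigenvalue
of~$J$, of algebraic multiplicity~$m$, and let $g$ be a polynomial that is $1$
at $\lambda$ and $0$ at the other eigenvalues. Then
$m\lambda^n=\tr(J^ng(J))\to0$, so $|\lambda|<1$.
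\qed
\end{proof}

\section{Online Schedulers}\label{sec:online}

We now prove the main theorem. It implies \cite[Theorem~4.1]{BEKL}, because
$\vw_{\max}^k<\vw_{\max}^{k+2}$. In part~(a) we allow some components of~$\vw$
to equal~$1$, which will be useful in Section~\ref{sec:expectations}.

\begin{theorem}\label{thm:online}
Let $\Delta$ be a task system.
\begin{itemize}
\item[(a)] Let $\sigma$ be an online scheduler and $k\ge1$. For every
 $\vv\in(1,\infty)^\Gamma$ with $\vf(\vv)\le\vv$, and for every
 $\vw\in[1,\infty)^\Gamma\setminus\{\vone\}$ with $\vf(\vw)\ge\vw$,
 respectively,
 \[
  \pr{S^\sigma\ge k}\le\frac{\vv_{X_0}-1}{\vv_{\min}^k-1}
  \qquad\text{and}\qquad
  \pr{S^\sigma\ge k}\ge\frac{\vw_{X_0}-1}{\vw_{\max}^k-1}\,.
 \]
\item[(b)] If $\Delta$ is subcritical and compact, then there are
 $\vv,\vw\in(1,\infty)^\Gamma$ with $\vf(\vv)\le\vv$ and $\vf(\vw)\ge\vw$. For
 rational rule probabilities given in binary, they can be computed in
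 polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Run $\sigma$ on a random $X_0$-tree, and halt as soon as the pool holds $0$
or $k$ tasks. Let $\pi_n$ be the multiset of types in the pool after $n$ steps,
kept constant after halting, and let $\pi$ be its final value. A step adds at
most one task, so $|\pi|=k$ if $S^\sigma\ge k$, and $\pi=\emptyset$ otherwise.

Consider a history $H$ of $n$ steps after which the run has not halted. Suppose
that $\sigma$ now picks a task of type~$X$, and that the other tasks have the
multiset of types~$\beta$. As $\sigma$ is online, it produces $H$ on exactly
those trees that have the top part displayed in~$H$. By the branching property,
the chosen task therefore applies the rule $X\tran{p}\alpha$ with conditional
probability~$p$. Hence, for every vector~$\vz$,
\begin{equation}\label{eq:step}
 \Ex{\vz^{\pi_{n+1}}-\vz^{\pi_n}\mid H}
 =\vz^\beta\,\bigl(\vf_X(\vz)-\vz_X\bigr).
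\end{equation}
After halting the difference is zero. So $\Ex{\vv^{\pi_n}}$ is nonincreasing
in~$n$ and $\Ex{\vw^{\pi_n}}$ is nondecreasing. We always have $|\pi_n|\le k$,
and $\pi_n=\pi$ eventually because trees are finite. By bounded convergence,
$\Ex{\vv^\pi}\le\vv_{X_0}$ and $\Ex{\vw^\pi}\ge\vw_{X_0}$. Now $\vz^\pi$ is a
product of $k$ components of~$\vz$ if $S^\sigma\ge k$, and is $1$ otherwise.
Therefore
\begin{align*}
 (\vv_{\min}^k-1)\,\pr{S^\sigma\ge k}&\;\le\;\Ex{\vv^\pi-1}\;\le\;\vv_{X_0}-1\,,\\
 (\vw_{\max}^k-1)\,\pr{S^\sigma\ge k}&\;\ge\;\Ex{\vw^\pi-1}\;\ge\;\vw_{X_0}-1\,.
\end{align*}

(b) Let $\vb:=Q(\vone)$, so that $\vb_X$ is the probability that an $X$-node is
a fork, and let $\vx:=\sum_nA^n\vb=(I-A)^{-1}\vb$. Then $\vx_X$ is the expected
number of forks in an $X$-tree, which is positive by compactness. From
$A\vx=\vx-\vb$ and~\eqref{eq:taylor} we get
\[
 \vf(\vone+r\vx)-(\vone+r\vx)=r\,\bigl(r\,Q(\vx)-\vb\bigr)
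 \qquad\text{for all } r>0\,.
\]
Since $\vx_{\min}^2\,\vb\le Q(\vx)\le\vx_{\max}^2\,\vb$, the vectors
\[
 \vv:=\vone+\vx/\vx_{\max}^2\qquad\text{and}\qquad\vw:=\vone+\vx/\vx_{\min}^2
\]
are as required. Computing them amounts to solving the rational linear system
$(I-A)\vx=\vb$, which takes polynomial time~\cite{Edmonds}.
\qed
\end{proof}

\begin{example}
For the system in the introduction, with $X_0=X$, we find
$\vx=(\frac34,\frac54)$, and so $\vv=(\frac{37}{25},\frac95)$ and
$\vw=(\frac73,\frac{29}{9})$. Every online scheduler thus satisfies
\[
 \frac{4/3}{(29/9)^k-1}\le\pr{S^\sigma\ge k}\le\frac{12/25}{(37/25)^k-1}\,.
\]
For the system $X\tran{p}\langle X,X\rangle$, $X\tran{q}\emptyset$ with
$0<p<1/2$ and $q=1-p$, we find $\vx=p/(1-2p)$ and $\vv=\vw=q/p$. The two bounds
coincide and give the gambler's ruin formula. In particular, the exponent $k$
cannot be improved in either bound.
\end{example}

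\section{Expectations}\label{sec:expectations}

The lower bound of Theorem~\ref{thm:online} does not require subcriticality. We
can therefore apply it to a critical system and let $\vw$ tend to~$\vone$.

\begin{theorem}\label{thm:expectation}
If $\Delta$ is subcritical, then $\Ex{S^\sigma}<\infty$ for every
scheduler~$\sigma$. If $\Delta$ is critical, then there is $c>0$ such that
$\pr{S^\sigma\ge k}\ge c/k$ for all online schedulers~$\sigma$ and all
$k\ge1$; in particular, $\Ex{S^\sigma}=\infty$ for these schedulers.
\end{theorem}
\begin{proof}
The first claim holds because $S^\sigma\le T_{X_0}$. Let $\Delta$ be critical,
so that $A$ has spectral radius $\rho\ge1$. Every nonnegative matrix has a
nonnegative eigenvector for its spectral radius \cite[Theorem~8.3.1]{HJ}. So
there is $\vu\ge\vzero$ with $A\vu=\rho\vu$ and $\vu_{\max}=1$. A type $Y$ with
$\vu_Y=1$ is reachable from~$X_0$, and hence
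$\rho^n\vu_{X_0}\ge(A^n)_{X_0Y}>0$ for some~$n$. Put $c:=\vu_{X_0}>0$.

For every $\varepsilon>0$, the vector $\vw:=\vone+\varepsilon\vu$ satisfies
$\vf(\vw)\ge\vone+\varepsilon\rho\vu\ge\vw$ by~\eqref{eq:taylor}.
Theorem~\ref{thm:online}(a) gives
\[
 \pr{S^\sigma\ge k}\ge\frac{\varepsilon c}{(1+\varepsilon)^k-1}\,,
\]
and the right-hand side tends to $c/k$ as $\varepsilon\to0$. Summing over $k$
yields $\Ex{S^\sigma}=\infty$.
\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The uniform tail bounds for online schedulers follow from the one-step
identity~\eqref{eq:step}, once the computation is halted at the first pool of
size $0$ or~$k$. For compact subcritical systems, the expected numbers of forks
supply the parameters of both bounds. For critical systems, the same lower
bound shows that the expected space is infinite. With several types the two
bounds can still decay at different rates, and our arguments do not determine
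which online scheduler is best, a question raised in~\cite{BEKL}.

\end{document}
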